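# Approximate Independence, Robust Factorization and the Testability of Abelian-Group-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function into an Abelian group that satisfies the independences of a graph is a sum of clique potentials. We determine when this remains true for approximate independences, with no loss in the number of variables. The variables have finite ranges, and errors are measured under a product measure. In Hamming distance, the factorization theorem is uniformly stable on a class of graphs exactly when the non-edges have bounded fractional covers by separations. For a nontrivial finite group, the same condition characterizes the classes on which factorization can be tested with a constant number of queries. We prove corresponding characterizations for arbitrary hierarchical models. The stability theorem also holds for real and circle-valued functions under truncated squared error, which allows for dense noise together with sparse gross errors. Its constant is large, but depends only on the parameters of the cover.

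## 1 Introduction

Graphical models rest on the passage from independence to factorization. [Silvescu and Honavar '05] showed that this passage, the Hammersley-Clifford theorem, is available for functions into any Abelian group. Their theorem covers positive distributions, energy and value functions, and relations under XOR.

Its hypothesis must hold at every configuration. For a function of many variables, sampling can only show that an independence holds at most configurations. The proof by Möbius inversion does not tolerate such errors well, since it combines a number of values that grows with the number of variables. This leaves two questions. When does approximate independence imply approximate factorization? Which factorizations can be verified from a few values of the function?

The closest earlier results concern fully symmetric models. For the graph without edges, factorization means being a direct sum. Four-query tests were given by [Dinur and Golubev '19] over $\mathbb Z_2$ and by [Bogdanov and Prakriya '21] over all Abelian groups. Sums of functions of $k$ variables were treated by [Bafna et al. '20] on the Boolean cube and by [Amireddy et al. '23] over bounded alphabets. Approximate implication has also been studied with mutual information as the error [Kenig and Suciu '22]. In that setting undirected models offer no general guarantee [Kenig '25].

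We answer both questions for all graphs and all hierarchical models, with errors measured under a product measure. The answer is a covering condition: there must be a random valid independence statement, of bounded length, that excludes each forbidden interaction with probability bounded below. The condition is sufficient for a class of norms that includes Hamming distance on every Abelian group. It is necessary in Hamming distance. It requires no symmetry and no bound on degrees, cliques or alphabets. For graphs it says that adjacency has a one-sided randomized communication protocol of constant cost. No structural description of such graphs is known (see [Esperet et al. '22]), and our proof uses only the cover.

Section 2 defines models, statements and covers. Section 3 introduces the error measures and states the theorems. Section 4 treats particular cases, and Section 5 discusses what remains open. The proofs are in the Appendix.

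## 2 Decompositions, Statements and Covers

Let $V$ be a finite set and $\mathcal X=\prod_{v\in V}\mathcal X_v$ a product of finite sets. Let $\mu$ be a product probability measure of full support on $\mathcal X$, and let $\Gamma$ be an Abelian group.

**Definition (model):** A *model* is a family $\mathcal M$ of subsets of $V$ that is closed under taking subsets. Its members are *faces*, its maximal members are *facets*, and the other subsets of $V$ are *non-faces*. We write $F(\mathcal M)$ for the group of functions $\sum_{S\in\mathcal M}f_S(x_S)$ from $\mathcal X$ to $\Gamma$. The *void* model has no faces, and then $F(\mathcal M)=\{0\}$. ■

**Definition (statement):** A *statement* of length $r\ge0$ is a list $\sigma=(A_1,\dots,A_r)$ of subsets of $V$, called its *members*. We write $F(\sigma)$ for the group of sums $f_1+\dots+f_r$ in which $f_j$ does not depend on $x_{A_j}$. The statement *splits* a set $S$ if $S$ meets every member. It is *valid* for $\mathcal M$ if it splits no face. In that case $F(\mathcal M)\subseteq F(\sigma)$. ■

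**Example:** Let $A,B,C$ partition $V$. The independence $I_f(A,B|C)$ of [Silvescu and Honavar '05] says that $f=f_1(x_A,x_C)+f_2(x_B,x_C)$. This means $f\in F(\sigma)$ for $\sigma=(A,B)$. The statement is valid for the model of cliques of a graph exactly when no edge joins $A$ to $B$. We then call $(A,B)$ a *separation*.

**Definition (cover):** Let $q\ge1$ be an integer and $0<p\le1$. A *$(q,p)$-cover* of $\mathcal M$ is a random valid statement of length at most $q$ that splits each non-face with probability at least $p$. ■

## 3 Approximate Independence & Decomposition

### 3.1 Normed Abelian Groups

**Definition (admissible norm):** A *norm* is a map $|\cdot|:\Gamma\to[0,1]$ that vanishes exactly at $0$ and satisfies $|-a|=|a|$ and $|a+b|\le|a|+|b|$. It is *admissible* if there are a real Hilbert space $H$ and a homomorphism $\pi:H\to\Gamma$ that maps the open unit ball of $H$ onto $\{a:|a|<1\}$ and preserves the norm on that ball. ■

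**Examples:**

1. Any Abelian group with the *Hamming norm*, $|a|=1$ for $a\ne0$. Here $H=0$.
2. $\mathbb R$ with $\min(1,|t|/\lambda)$, for any scale $\lambda>0$.
3. The circle $\mathbb R/2\pi\mathbb Z$, with arc length truncated at $1$.

All norms below are admissible. We put
$$\|f\|^2=\int|f|^2\,d\mu,\qquad d(f,F)=\inf_{g\in F}\|f-g\|^2 .$$
For the Hamming norm, $d(f,F)$ is the least probability that $f$ differs from a member of $F$.

### 3.2 Approximate independence with respect to a function $f$

For $y\in\mathcal X$ let $T_A^yf(x)=f(y_A,x_{V\setminus A})$. For fixed $y$ these operators commute. Writing $A_J=\bigcup_{j\in J}A_j$, define
$$\partial_\sigma^y=\prod_{j=1}^r(1-T^y_{A_j})=\sum_{J\subseteq[r]}(-1)^{|J|}T^y_{A_J}.$$
Then $\partial^y_\sigma$ vanishes on $F(\sigma)$, and $f-\partial_\sigma^yf\in F(\sigma)$. For independent $x,y\sim\mu$, each point $(y_A,x_{V\setminus A})$ has law $\mu$. Hence
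$$d(f,F(\sigma))\le \mathbb E_y\|\partial^y_\sigma f\|^2\le4^r\,d(f,F(\sigma)).\tag{1}$$
So the failure of a single statement can be sampled with $2^r$ queries.

### 3.3 Properties of covers

A set is *closed* if it is an intersection of facets, where the empty intersection is $V$. We write $\mathrm{cl}(S)$ for the least closed set containing $S$. The *height* of $\mathcal M$ is the largest $h$ for which there is a chain $K_0\subsetneq\dots\subsetneq K_h$ of closed sets.

**Theorem 1 (cover properties):** *Let $\sigma$ be a $(q,p)$-cover of $\mathcal M$.*

1. *Every non-face contains a non-face with at most $q$ elements.*
2. *If $K$ is closed and $v\notin K$, then with probability at least $p$ some member of $\sigma$ contains $v$ and misses $K$.*
3. *The height of $\mathcal M$ is at most $q/p$.*

**Proof.** See Appendix (6.1). ■

### 3.4 The robust factorization theorem

**Theorem 2 (robust factorization):** *There is a constant $C(q,p)$ such that, for every model $\mathcal M$ with a $(q,p)$-cover $\sigma$, every finite product space, every Abelian group with an admissible norm, and every $f:\mathcal X\to\Gamma$,*
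$$d(f,F(\mathcal M))\le C(q,p)\;\mathbb E_\sigma\, d(f,F(\sigma)).$$
*One can take $C(q,p)\le\exp\big((2\kappa)^{c\kappa^2}\big)$, where $\kappa=q/p$ and $c$ is an absolute constant.*

**Proof.** See Appendix (6.2)–(6.4). ■

The expectation on the right is at most the left side, so the two are equivalent up to the constant.

The proof studies the error $e=f-g$ of an almost optimal approximation. We show that a fixed fraction of any small set lies in dense fibers over closed sets, each generated by variables whose resampling usually destroys membership. If $e$ nearly satisfied the statements, then on one such fiber it would nearly satisfy those of a model of smaller height. By induction we could then improve $g$.

Three ideas come from earlier work:

- Combining a small-distance estimate with induction on the variables follows [Bhattacharyya et al. '10].
- Restricting a minimal representative to links comes from the study of cosystolic expansion [Kaufman et al. '16, Evra and Kaufman '16].
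- Dense restrictions of noise-stable sets, known as boosters, go back to [Bourgain '99].

Here the noise can be arbitrarily correlated and the boosters can have any size. We handle this with a variant of Shearer's inequality [Chung et al. '86] in which the covering family depends on the point.

### 3.5 Completeness and testability

Let $\Sigma$ be a nonempty set of statements of length at most $q$. Its *associated model* $\mathcal M(\Sigma)$ consists of the sets that no statement of $\Sigma$ splits. Let $\mathrm{cov}(\Sigma)$ be the least $1/p$ for which $\mathcal M(\Sigma)$ has a $(q,p)$-cover supported on $\Sigma$.

Fix a nontrivial $\Gamma$ with the Hamming norm. Let $\mathrm{stab}(\Sigma)$ be the least constant such that
$$d(f,F(\mathcal M(\Sigma)))\le \mathrm{stab}(\Sigma)\,\max_{\sigma\in\Sigma}d(f,F(\sigma))$$
for all finite product spaces and all $f$.

**Theorem 3 (completeness):** *If $\mathcal M(\Sigma)$ is neither void nor $2^V$, then*
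$$\mathrm{cov}(\Sigma)\le\mathrm{stab}(\Sigma)\le C(q,1/\mathrm{cov}(\Sigma)).$$

**Proof.** See Appendix (6.5). ■

Covers also govern arbitrary testing algorithms.

**Theorem 4 (testability):** *Fix a nontrivial finite $\Gamma$ with the Hamming norm, and a class of nonvoid models. The following are equivalent, with all constants uniform over the class.*

1. *For some $q$ and $p$, every model has a $(q,p)$-cover.*
2. *For some $Q$ and $c>0$, every model has, on every finite product space, a nonadaptive $Q$-query test that always accepts members of $F(\mathcal M)$ and rejects each $f$ with probability at least $c\,d(f,F(\mathcal M))$.*
3. *Item 2 holds for the uniform measure on $\{0,1\}^V$.*
4. *For some $Q$, every model has, on every uniform cube $[s]^V$, a $Q$-query algorithm that distinguishes $f\in F(\mathcal M)$ from $d(f,F(\mathcal M))\ge1/4$. The algorithm may be adaptive and may err with probability $1/3$ on either side.*

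**Proof.** See Appendix (6.6). ■

### 3.6 Markovian properties

For a graph $\mathcal G$, define $\mathrm{cov}(\mathcal G)$ and $\mathrm{stab}(\mathcal G)$ using the set of all separations, that is, the global Markov property. The associated model consists of the cliques. The number $\mathrm{cov}(\mathcal G)$ is the fractional biclique cover number of the complement of $\mathcal G$.

**Theorem 5 (robust Hammersley-Clifford):** *Fix a nontrivial $\Gamma$ with the Hamming norm. For a class of non-complete graphs the following are equivalent.*

1. *$\mathrm{cov}(\mathcal G)$ is bounded.*
2. *$\mathrm{stab}(\mathcal G)$ is bounded.*
3. *Two players holding vertices $u$ and $v$ have a public-coin protocol of bounded cost that always accepts equal or adjacent vertices, and rejects other pairs with probability at least $1/2$.*

*If $\Gamma$ is finite, these are also equivalent to:*

4. *Clique factorization on the uniform cube $\{0,1\}^V$ can be tested at distance $1/4$ with boundedly many queries, allowing adaptivity and two-sided error.*

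**Proof.** See Appendix (6.6). ■

The pairwise, local and global Markov properties are equivalent when they hold exactly. Theorem 3 separates their approximate forms. On a path with $n$ vertices, the stability constant is $\Omega(n^2)$ for the pairwise property, since each statement splits one non-edge. It is $\Omega(n)$ for the local property, since each statement splits fewer than $n$ non-edges. For the global property it is bounded, by the first case below.

## 4 Particular Cases

**Sparse graphs.** Suppose the edges can be oriented with out-degrees at most $k$. Colour each vertex independently, red with probability $\alpha=1/(2k+2)$ and blue with probability $\alpha$. Let $A$ and $B$ be the red and the blue vertices all of whose out-neighbours are uncoloured. This is a separation, and it splits a given non-edge with probability at least $2\alpha^2(1-2\alpha)^{2k}$. Thus $\mathrm{cov}(\mathcal G)\le15(k+1)^2$. Trees, planar graphs and graphs of bounded degree therefore have four-query tests whose soundness does not depend on their size.

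For classes closed under taking subgraphs there are no other examples. Label each vertex by its sides in $\lceil2\,\mathrm{cov}(\mathcal G)\rceil$ random separations, and by two random bits for testing equality. These labels determine adjacency with error at most $1/3$. By [Esperet et al. '22, Theorem 1.1], a subgraph-closed class has such random labels of constant size exactly when its arboricity is bounded.

**Large cliques.** In a line graph the variables are the edges of a base graph. Colour the base vertices red or blue at random, and separate the red edges from the blue edges, omitting those with two colours. This gives $\mathrm{cov}\le8$, whatever the clique sizes. In contrast, the complement of a perfect matching on $n$ vertices has $\mathrm{cov}=n/2$, and is not testable with boundedly many queries.

**Energy and value functions.** Let $f$ be real valued and $\alpha,s>0$. Suppose that for each separation $\sigma$ there are $g_\sigma\in F(\sigma)$ and a set of measure at most $\alpha$ outside which $\int(f-g_\sigma)^2\le s^2$. Apply Theorem 2 with the scale $\lambda=s/\sqrt\alpha$, and put $C=C(2,1/\mathrm{cov}(\mathcal G))$. We obtain a sum $g$ of clique potentials and a set of measure at most $3C\alpha$ outside which $\int(f-g)^2\le3Cs^2$. The gross errors may be arbitrarily large.

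**Probability distributions.** The preceding case applies to the logarithm of a positive density. It gives an approximation by a product of clique potentials. The errors are measured under the reference measure $\mu$, so this is not a bound in total variation.

**Relations and codes.** For Boolean variables and $\Gamma=\mathbb Z_2$, the group $F(\mathcal M)$ is the code spanned by the monomials indexed by $\mathcal M$. Theorem 4 characterizes the strongly locally testable families of such codes. Sums of functions of $k$ variables, over any alphabets, are covered by a random partition of $V$ into $k+1$ parts.

## 5 Conclusion and Discussion

Exact factorization needs each forbidden interaction to be excluded by some independence. We have shown that uniform stability in Hamming distance, for statements of bounded length, needs exactly that each be excluded by a fixed fraction of them under a suitable weighting. Over a nontrivial finite group, whenever a class of models has any constant-query tester in the sense of Theorem 4, checking one random statement already gives such a tester.

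Three questions remain open. The first is the true growth of the stability constant: our lower bound is linear in the covering number, while our upper bound is doubly exponential in a polynomial of it. The second is whether the product measure can be replaced by a weakly dependent one. The third is whether Theorem 2 survives when the random statement may also split faces.

## References

- Amireddy, P., Srinivasan, S. and Sudan, M. (2023). Low-degree testing over grids. *RANDOM*. arXiv:2305.04983.
- Bafna, M., Srinivasan, S. and Sudan, M. (2020). Local decoding and testing of polynomials over grids. *Random Structures & Algorithms*, 57.
- Bhattacharyya, A., Kopparty, S., Schoenebeck, G., Sudan, M. and Zuckerman, D. (2010). Optimal testing of Reed-Muller codes. *FOCS*.
- Bogdanov, A. and Prakriya, G. (2021). Direct sum and partitionability testing over general groups. *ICALP*.
- Bourgain, J. (1999). Appendix to E. Friedgut, Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.*, 12.
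- Chung, F., Graham, R., Frankl, P. and Shearer, J. (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 43.
- Dinur, I. and Golubev, K. (2019). Direct sum testing: the general case. *RANDOM*. arXiv:1904.12747.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.*, 9.
- Esperet, L., Harms, N. and Kupavskii, A. (2022). Sketching distances in monotone graph classes. *RANDOM*. arXiv:2202.09253.
- Evra, S. and Kaufman, T. (2016). Bounded degree cosystolic expanders of every dimension. *STOC*.
- Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.*, 49.
- Karchmer, M., Kushilevitz, E. and Nisan, N. (1995). Fractional covers and communication complexity. *SIAM J. Discrete Math.*, 8.
- Kaufman, T., Kazhdan, D. and Lubotzky, A. (2016). Isoperimetric inequalities for Ramanujan complexes and topological expanders. *Geom. Funct. Anal.*, 26.
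- Kenig, B. (2025). Approximate implication for probabilistic graphical models. *J. Artificial Intelligence Research*, 82.
- Kenig, B. and Suciu, D. (2022). Integrity constraints revisited: from exact to approximate implication. *Logical Methods in Computer Science*, 18.
- Silvescu, A. and Honavar, V. (2005). Independence, decomposability and functions which take values into an Abelian group. Iowa State University.

## 6 Appendix - Proofs

**Notation.** Integrals are with respect to $\mu$. The operator $E_A$ averages over the coordinates in $A$, so $E_AE_D=E_{A\cup D}$. The *$K$-fiber* through $x$ is $\{z:z_K=x_K\}$, and $\mathbb E[b|x_K]$ is the average of $b$ on it.

We use the decomposition of [Efron and Stein '81]. A function $u$ into a Hilbert space is an orthogonal sum $\sum_{T\subseteq V}u_T$, where $u_T$ depends only on $x_T$ and $E_Au=\sum_{T\cap A=\emptyset}u_T$.

We also use the following observation. Suppose $S\subseteq Z\subseteq\mathcal X$ and $E_A1_Z<t$ on $S$. Then $E_A1_S\le t$ everywhere. So for every $u\ge0$ that does not depend on $x_A$,
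$$\int_Su=\int u\,E_A1_S\le t\int u.\tag{2}$$

### 6.1 Proof of Theorem 1 (cover properties)

1. Take a valid statement of length at most $q$ that splits the non-face $S$. Choose a point of $S$ in each member. The chosen set is split, so it is a non-face.

2. Some facet $S$ contains $K$ and omits $v$. The non-face $S\cup\{v\}$ is split with probability at least $p$. By validity some member misses $S$, and on that event this member contains $v$.

3. Given a chain $K_0\subsetneq\dots\subsetneq K_h$, choose $v_i\in K_i\setminus K_{i-1}$. A member can contain $v_i$ and miss $K_{i-1}$ for at most one $i$. By item 2, $hp\le q$. ■

The *link* of $K$ is the model $\mathcal M/K=\{T\subseteq V\setminus K:T\cup K\in\mathcal M\}$ on $V\setminus K$. Extending a member of $F(\mathcal M/K)$ by zero outside one $K$-fiber gives a member of $F(\mathcal M)$. The *deletion* $\mathcal M-v$ consists of the faces contained in $V\setminus\{v\}$, and is a model on that set. A model is *reduced* if $\emptyset$ is closed.

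**Lemma 1 (height):** *Let $\mathcal M$ be reduced and of height at most $h$, where $h\ge1$. If $K\ne\emptyset$, then $\mathcal M/K$ has height at most $h-1$. The deletion $\mathcal M-v$ has height at most $h$, and at most $h-1$ unless it is reduced.*

**Proof.** The map $L\mapsto L\cup K$ sends a chain of closed sets of the link to a chain of nonempty closed sets of $\mathcal M$. This chain can be extended by $\emptyset$.

Every facet of $\mathcal M-v$ has the form $S\setminus\{v\}$ for a facet $S$ of $\mathcal M$. So every closed set $L$ of $\mathcal M-v$ satisfies $\mathrm{cl}_{\mathcal M}(L)\setminus\{v\}=L$, and $\mathrm{cl}_{\mathcal M}$ preserves strict chains of such sets. If $\mathcal M-v$ is not reduced, the resulting chain can again be extended by $\emptyset$. ■

### 6.2 An adaptive Shearer inequality

**Lemma 2 (expansion):** *Let $Z\subseteq\mathcal X$, let $A$ be a random subset of $V$, and let $\tau,\beta\in(0,1]$. Let $Z^*$ be the set of $x\in Z$ such that*
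$$\Pr_A\big(v\in A,\ E_A1_Z(x)\ge\tau\big)\ge\beta\quad\text{for every }v\in V.$$
*Then $\mu(Z^*)\le2\tau^{-1/4}\mu(Z)^{1+\beta/16}$.*

**Proof.** We use products of Hellinger affinities, in the manner of [Kakutani '48]. Assume $\zeta=\mu(Z)>0$, put $\nu=\mu(\cdot|Z)$, and order $V$. Define
$$r_v(x)=\frac{\nu(x_v|x_{<v})}{\mu_v(x_v)},\qquad c_v=E_{\{v\}}\sqrt{r_v}\in(0,1],$$
with $r_v=1$ when $\nu(x_{<v})=0$. Then $E_{\{v\}}r_v=1$, and $\prod_vr_v=1/\zeta$ on $Z$.

Call $(s_v)$ a *kernel* if each $s_v\ge0$ depends only on $x_{\le v}$ and $E_{\{v\}}s_v\le1$. Fix $D\subseteq V$ and put $\varphi_D=E_D1_Z$. Integrating the coordinates of $D$ from last to first gives $E_D\prod_{v\in D}s_v\le1$. It follows that
$$\mathbb E_\nu\Big[\varphi_D\prod_{v\in D}s_v\Big]\le\frac1\zeta\int\varphi_D=1,\qquad
\mathbb E_\nu\prod_{v\in D}\frac{s_v}{r_v}\le\int\prod_{v\in D}s_v\prod_{v\notin D}r_v\le1.\tag{3}$$

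On $Z$ define
$$w_v=\frac{1+r_v}{2c_v^2\sqrt{r_v}}\ge1,\qquad w(D)=\prod_{v\in D}w_v.$$
With products taken over $D$,
$$\varphi_D^2\,w(D)=\Big[\varphi_D\prod\frac{1+r_v}2\Big]\Big[\varphi_D\prod\frac{\sqrt{r_v}}{c_v}\Big]\Big[\prod\frac{\sqrt{r_v}/c_v}{r_v}\Big]\Big[\prod\frac{\sqrt{r_v}}{r_v}\Big].$$
Each bracket has $\nu$-mean at most $1$ by (3). Hölder's inequality gives
$$\mathbb E_\nu\big[\varphi_D^{1/2}w(D)^{1/4}\big]\le1.\tag{4}$$

For $r\ge0$ we have
$$\frac{2r^2}{1+r}=\frac{3r-1}2+\frac{(r-1)^2}{2(1+r)}\le\frac{3r-1}2+(\sqrt r-1)^2.$$
Hence $s_v=2c_v^2r_v^2/(1+r_v)$ satisfies $E_{\{v\}}s_v\le c_v^2(3-2c_v)\le1$, and is a kernel. Since $1/w_v=r_v^{-1/2}s_v/r_v$, (3) gives
$$\mathbb E_\nu\, w(V)^{-1}\le\zeta^{1/2}.\tag{5}$$

On $Z^*$, the nonnegativity of each $\log w_v$ gives $\beta\log w(V)\le\mathbb E_A[1_{\varphi_A\ge\tau}\log w(A)]$. By Jensen's inequality,
$$w(V)^{\beta/4}\le1+\tau^{-1/2}\,\mathbb E_A\big[\varphi_A^{1/2}w(A)^{1/4}\big]\quad\text{on }Z^*.$$
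So $\mathbb E_\nu[1_{Z^*}w(V)^{\beta/4}]\le2\tau^{-1/2}$ by (4). Also $\mathbb E_\nu w(V)^{-\beta/4}\le\zeta^{\beta/8}$ by (5) and concavity. The Cauchy-Schwarz inequality gives $\nu(Z^*)^2\le2\tau^{-1/2}\zeta^{\beta/8}$, which proves the lemma. ■

### 6.3 Dense fibers

Fix an integer $\Lambda\ge100$, and put $\beta=1/\Lambda$ and $M=128\Lambda$. Let $0<\tau_0\le2^{-10\Lambda}$ and $\tau_{j+1}=\tau_j^M$.

**Lemma 3 (boosters):** *Let $\mathcal M$ have height at most $h$, where $h+1\le\Lambda$. Let $A$ be a random subset of $V$, let $W\subseteq\mathcal X$, and put $\varphi_A=E_A1_W$. There are a number $\eta\in\{\tau_2,\dots,\tau_{3h+2}\}$, a partition of $W$ into sets $W_K$ indexed by the closed sets, and a set $W^\circ\subseteq W$ with $\mu(W^\circ)\ge\mu(W)/(2\Lambda)$, such that every $x\in W^\circ\cap W_K$ satisfies:*

1. *$\mu(W_K|x_K)\ge\eta$;*
2. *$K=\mathrm{cl}(R)$ for a set $R=R(x)$ such that $\Pr_A(v\in A,\ \varphi_A(x)\ge\eta^M)\le\beta$ for all $v\in R$.*

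**Proof.** *Step 1: labels.* Put $\gamma=1/(6\Lambda^2)$ and $\beta_j=\beta-j\gamma$. Then $\beta_j\ge\beta/2$ for $j\le3h+3$. For $x\in W$ define
$$R_j(x)=\{v:\Pr_A(v\in A,\ \varphi_A(x)\ge\tau_j)\le\beta_j\},\qquad K_j(x)=\mathrm{cl}(R_j(x)).$$
These sets decrease with $j$, and $K_j(x)$ changes at most $h$ times. So there are $i\in\{0,3,\dots,3h\}$ and $W'\subseteq W$, with $\mu(W')\ge\mu(W)/\Lambda$, such that $K_i=K_{i+3}$ on $W'$.

Label every $x\in W$ by $K(x)=K_{i+1}(x)$, and let $W_K$ be the set of points with label $K$. Put $\tau=\tau_i$, $\tau'=\tau_{i+1}$ and $\eta=\tau_{i+2}$. Item 2 holds on $W'$ with $R=R_{i+3}(x)$.

*Step 2: resampling rarely changes the label.* Let
$$\Delta_j(x,z)=\Pr_A\big(\varphi_A(x)<\tau_{j+1},\ \varphi_A(z)\ge\tau_j\big).$$
For $x,z\in W$, the inequality $\Delta_j(x,z)\le\gamma$ implies $R_{j+1}(x)\subseteq R_j(z)$.

Fix $D\subseteq V$. Let $x\sim\mu$, and obtain $z$ by resampling the coordinates of $x$ in $D$. For fixed $A$ and $x$, the probability that $\varphi_A(z)\ge\tau_j$ is at most $E_D\varphi_A(x)/\tau_j$. The function $E_D\varphi_A$ does not depend on $x_A$, so (2) gives
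$$\mathbb E[1_W(x)\Delta_j(x,z)]\le(\tau_{j+1}/\tau_j)\,\mu(W).$$

Suppose $x\in W'$ and $z\in W$, and that $\Delta_{i+1}(x,z)$ and $\Delta_i(z,x)$ are both at most $\gamma$. Then $K_{i+2}(x)\subseteq K_{i+1}(z)\subseteq K_i(x)$, so $K(z)=K(x)$. The pair $(x,z)$ is exchangeable. Writing $u_D(x)=\Pr(z\in W\setminus W_{K(x)}\,|\,x)$, Markov's inequality therefore gives
$$\int_{W'}u_D\le\frac{2\tau'}{\gamma\tau}\,\mu(W).\tag{6}$$

Say that $x\in W'\cap W_K$ is *lost under $D$* if $\varphi_D(x)\ge\tau$ and $E_{D\setminus K}1_{W_K}(x)<\tau'$. We have $\varphi_D(x)=u_D(x)+E_D1_{W_K}(x)$, so at a lost point one of these two terms is at least $\tau/2$. The first case has measure at most $4\tau'\mu(W)/(\gamma\tau^2)$, by (6). Within $W_K$, the second case has measure at most $2\tau'\mu(W_K)/\tau$, by (2) applied to $D\setminus K$ and $u=E_D1_{W_K}$. The lost points thus have measure at most $36\Lambda^2\tau^{M-2}\mu(W)$.

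Discard from $W'$ the points that are lost under $A$ with probability greater than $\beta/4$. Their measure is at most $144\Lambda^3\tau^{M-2}\mu(W)\le\mu(W)/(4\Lambda)$.

*Step 3: density.* Let $x\in W_K$ be a remaining point of $W'$, and let $v\notin K$. Then $v\notin R_i(x)$, and so
$$\Pr_A\big(v\in A\setminus K,\ E_{A\setminus K}1_{W_K}(x)\ge\tau'\big)\ge\beta_i-\beta/4\ge\beta/4.$$
Apply Lemma 2 to $W_K$ in each $K$-fiber, and sum over the fibers and over $K$. The remaining points that violate item 1 have measure at most
$$2(\tau')^{-1/4}\eta^{\beta/64}\mu(W)=2(\tau')^{7/4}\mu(W)\le\mu(W)/(4\Lambda).$$
Discarding these as well leaves $W^\circ$. ■

Fibers with different labels can overlap. The next lemma controls averages over them.

**Lemma 4 (selection):** *In the setting of Lemma 3, suppose $\mathcal M$ has a $(q,p)$-cover with $q/p\le\Lambda$. Write $K(x)$ for the label of $x$. For all $S\subseteq W^\circ$ and $b:\mathcal X\to[0,1]$,*
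$$\int_S\mathbb E[b|x_{K(x)}]\le\eta^3\mu(W)+\eta^{-9\Lambda}\max_{D\subseteq V}\int_SE_Db.$$

**Proof.** Draw $m=\lceil8p^{-1}\ln(1/\eta)\rceil$ independent statements from the cover. For closed $K$, let $D_K$ be the union of all their members that miss $K$. By Theorem 1, each $v\notin K$ lies outside $D_K$ with probability at most $(1-p)^m\le\eta^8$.

Decompose $b$ within a $K$-fiber. The difference $E_{D_K}b-\mathbb E[b|x_K]$ is the sum of the components indexed by nonempty sets that miss $D_K$. Its expected squared $L^2$ norm on the fiber is at most $\eta^8$, so its expected $L^1$ norm is at most $\eta^4$.

The $K$-fibers that meet $S\cap W_K$ have total measure at most $\mu(W_K)/\eta$. Hence, for some outcome of the statements,
$$\int_S\mathbb E[b|x_{K(x)}]\le\eta^3\mu(W)+\sum_K\int_{S\cap W_K}E_{D_K}b .$$
As $K$ varies, $D_K$ takes at most $2^{qm}\le\eta^{-9\Lambda}$ values. Grouping the terms by this value proves the lemma. ■

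### 6.4 Proof of Theorem 2 (robust factorization)

Write $\varepsilon(f)=\mathbb E_\sigma d(f,F(\sigma))$. Take $\Lambda=\lceil100\kappa^3\rceil$ and $M=128\Lambda$. For integers $0\le h\le\kappa$ put $p_h=(h+1)q^2/\Lambda$. Then $p_h\le p$, $q/p_h\le\Lambda$ and $h+1\le\Lambda$. Define $L_0=2^{10\Lambda}$ and, for $h\ge1$,
$$\theta_h=L_{h-1}^{-M^{3h+3}},\qquad L_h=\theta_h^{-3}.$$
We prove the following by induction on $h$.

$(H_h)$ *If $\mathcal M$ has height at most $h$ and $\sigma$ is a $(q,p_h)$-cover, then $d(f,F(\mathcal M))\le L_h\,\varepsilon(f)$.*

By Theorem 1, the case $h=\lfloor\kappa\rfloor$ gives Theorem 2. The stated bound follows from $\log_2L_h=10\Lambda\prod_{t=1}^h3M^{3t+3}$.

A model of height $0$ is either $2^V$ or void. The first case is trivial. In the second, the non-face $\emptyset$ is split only by the empty statement, so $\varepsilon(f)\ge p_0\|f\|^2$. This proves $(H_0)$.

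Now let $h\ge1$, assume $(H_{h-1})$, and write $L=L_{h-1}$ and $\theta=\theta_h$.

**Lemma 5 (small distance):** *Let $\mathcal M$ be reduced, of height at most $h$, with a $(q,p_h)$-cover. If $d(f,F(\mathcal M))\le\theta$, then $d(f,F(\mathcal M))\le\varepsilon(f)/\theta$.*

**Proof.** Write $d=d(f,F(\mathcal M))$ and $\varepsilon=\varepsilon(f)$, and assume $d>0$. Choose $g\in F(\mathcal M)$ so that $e=f-g$ satisfies
$$\delta:=\|e\|^2\le\big(1+\min_x\mu(x)\big)\,d.\tag{7}$$
Validity gives $\varepsilon(e)=\varepsilon$. Let $W=\{x:|e(x)|\ge2^{-q}\}$. Then $\mu(W)\le2\cdot4^q\theta$.

*Step 1: small values.* Choose $u:\mathcal X\to H$ with $\|u(x)\|<2^{-q}$ everywhere, $u=0$ on $W$, and $\pi u=e$ outside $W$. The values of $\partial_\sigma^yu$ lie in the open unit ball, where $\pi$ preserves the norm. By (1) and the triangle inequality,
$$\big(\mathbb E_{\sigma,y}\|\partial^y_\sigma u\|^2\big)^{1/2}\le2^q\big(\sqrt\varepsilon+\sqrt{\mu(W)}\big).$$
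The average $\mathbb E_y\partial_\sigma^yu=\prod_j(1-E_{A_j})u$ is the sum of the components $u_T$ with $T$ split by $\sigma$. So $u'=\sum_{T\notin\mathcal M}u_T$ satisfies $p_h\|u'\|^2\le\mathbb E_{\sigma,y}\|\partial_\sigma^yu\|^2$.

Now $\pi(u-u')\in F(\mathcal M)$ and $e-\pi(u-u')=e1_W+\pi u'$. Since $\pi$ never increases norms, $\sqrt d\le\sqrt{\mu(W)}+\|u'\|$. Therefore
$$\delta\le2d\le10\Lambda4^q\big(\varepsilon+\mu(W)\big).\tag{8}$$
It remains to bound $\mu(W)$.

*Step 2: covers of the links.* Draw $\sigma$ and a uniform $j\in[q]$. Let $A=A_j$, with $A=\emptyset$ if $j$ exceeds the length of $\sigma$. Apply Lemma 3 with $\tau_0=1/L$. Then $\theta=\tau_{3h+3}\le\eta^M$, so $\mu(W)\le2\cdot4^q\theta<\eta$.

Fix $x\in W^\circ$, with label $K=\mathrm{cl}(R)$. Item 1 of Lemma 3 forces $K\neq\emptyset$. By Lemma 1, $\mathcal M/K$ has height at most $h-1$. Given $\sigma$, define
$$I=\{j:A_j\cap K=\emptyset\ \text{ or }\ \varphi_{A_j}(x)\ge\eta^M\},\qquad\sigma_x=(A_j\setminus K)_{j\in I}.$$
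We claim that $\sigma_x$ is a $(q,p_{h-1})$-cover of $\mathcal M/K$.

If $T\cup K$ is a face, some $A_j$ misses it, and then $j\in I$. So $\sigma_x$ is valid.

If $T\subseteq V\setminus K$ and $T\cup K$ is a non-face, then so is $T\cup R$, because every facet containing $R$ contains $K$. Choose a non-face $N\subseteq T\cup R$ with $|N|\le q$. By item 2 of Lemma 3, the probability that some $A_j$ with $j\in I$ meets $N\cap R$ is at most $q^2/\Lambda$. If this does not happen and $\sigma$ splits $N$, then $\sigma_x$ splits $T$. Since $p_h-q^2/\Lambda=p_{h-1}$, the claim follows.

*Step 3: minimality.* Let $e^x$ be the restriction of $e$ to the $K$-fiber through $x$. On this fiber alone we can subtract from $e$ any member of $F(\mathcal M/K)$ without leaving the coset $f+F(\mathcal M)$. By (7), this lowers $\mathbb E[|e|^2\,|\,x_K]$ by at most $d\le\theta$. Together with $(H_{h-1})$, this gives
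$$\tfrac12\,4^{-q}\eta\le4^{-q}\eta-\theta\le d(e^x,F(\mathcal M/K))\le L\,\mathbb E_\sigma d(e^x,F(\sigma_x)).\tag{9}$$

*Step 4: comparison.* Let $\partial_I^y=\prod_{j\in I}(1-T_{A_j}^y)$. The restriction of $e-\partial_I^ye$ to the fiber belongs to $F(\sigma_x)$. Moreover,
$$\partial_I^ye=\partial_\sigma^ye-\sum_{J\not\subseteq I}(-1)^{|J|}T^y_{A_J}e .$$
The right side has at most $2^q$ terms, and each $J\not\subseteq I$ contains an index $j$ with $\varphi_{A_j}(x)<\eta^M$. Put $b=\mathbb E_{\sigma,y}|\partial_\sigma^ye|^2$, so that $\int b\le4^q\varepsilon$ by (1). Squaring and averaging gives
$$\mathbb E_\sigma d(e^x,F(\sigma_x))\le2^q\Big(\mathbb E[b|x_K]+\mathbb E_\sigma\sum_J\sum_{j\in J}1_{\varphi_{A_j}(x)<\eta^M}\;\mathbb E\big[E_{A_J}|e|^2\,\big|\,x_K\big]\Big).$$

We integrate over $x\in W^\circ$ and apply Lemma 4 to each term. For the first term we take $S=W^\circ$, and use $\int_SE_Db\le4^q\varepsilon$. For the term with given $\sigma,J,j$ we take $S=\{x\in W^\circ:\varphi_{A_j}(x)<\eta^M\}$. The function $E_DE_{A_J}|e|^2$ does not depend on $x_{A_j}$, so by (2) its integral over $S$ is at most $\eta^M\delta$. With (9) we obtain
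$$\frac{\eta\,\mu(W)}{4\Lambda4^q}\le2^qL\Big((1+q2^q)\eta^3\mu(W)+\eta^{-9\Lambda}\big(4^q\varepsilon+q2^q\eta^M\delta\big)\Big).$$

Substitute (8) and multiply by $4\Lambda4^q$. Apart from powers of $\eta$, each coefficient is at most $40\Lambda^32^{6\Lambda}L\le L^2\le1/\eta$. Hence
$$\mu(W)\le\eta\,\mu(W)+\eta^{-9\Lambda-2}\varepsilon+\eta^{M-9\Lambda-2}\big(\varepsilon+\mu(W)\big).$$
This gives $\mu(W)\le4\eta^{-9\Lambda-2}\varepsilon$. By (8),
$$d\le\eta^{-10\Lambda}\varepsilon\le\tau_{3h+2}^{-M}\,\varepsilon=\varepsilon/\theta.\qquad■$$

**Lemma 6 (small defect):** *Let $\mathcal M$ be as in Lemma 5. If $\varepsilon(f)<\theta^2/10$, then $d(f,F(\mathcal M))\le\varepsilon(f)/\theta$.*

**Proof.** We use induction on $|V|$. For models of height less than $h$, reduced or not, the conclusion follows from $(H_{h-1})$, since $L\le1/\theta$. So assume that the height is $h$, and pick $v\in V$.

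Choose $g^\sigma\in F(\sigma)$ with $\varepsilon':=\mathbb E_\sigma\|f-g^\sigma\|^2<\theta^2/10$. Let a subscript $a$ denote restriction to $x_v=a$. Fix $a$ with $\mathbb E_\sigma\|f_a-g_a^\sigma\|^2\le\varepsilon'$.

The statement $(A_j\setminus\{v\})_j$ is a $(q,p_h)$-cover of $\mathcal M-v$, and $g_a^\sigma$ satisfies it. By Lemma 1, either the induction on $|V|$ or $(H_{h-1})$ applies. In both cases
$$d(f_a,F(\mathcal M-v))\le\varepsilon'/\theta.$$

The members of $\sigma$ that omit $v$ form a $(q,p_h)$-cover of $\mathcal M/\{v\}$. Every difference $g^\sigma_{a'}-g^\sigma_a$ satisfies this statement. By Lemma 1 and $(H_{h-1})$,
$$\mathbb E_{a'}\,d(f_{a'}-f_a,F(\mathcal M/\{v\}))\le4L\varepsilon'.$$

Write $f=f_a+(f_{x_v}-f_a)$ and add the approximations of the two terms. Their sum lies in $F(\mathcal M)$, so
$$d(f,F(\mathcal M))\le2\varepsilon'/\theta+8L\varepsilon'\le10\varepsilon'/\theta<\theta.$$
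Lemma 5 now gives the conclusion. ■

If $\varepsilon(f)\ge\theta^2/10$, then $d(f,F(\mathcal M))\le1\le\theta^{-3}\varepsilon(f)$. Together with Lemma 6, this proves $(H_h)$ for reduced models.

For a general nonvoid model, let $K=\mathrm{cl}(\emptyset)$. Every facet contains $K$. So $\mathcal M/K$ is reduced, has the same height, and has the $(q,p_h)$-cover $(A_j\setminus K)_j$. The restrictions of $f$ to the $K$-fibers have average defect at most $\varepsilon(f)$. Approximating $f$ separately on each fiber gives a member of $F(\mathcal M)$. This proves $(H_h)$, and with it Theorem 2. ■

### 6.5 Proof of Theorem 3 (completeness)

The upper bound is Theorem 2. For the lower bound, linear programming duality gives weights $w_N\ge0$ on the minimal non-faces, of total $\mathrm{cov}(\Sigma)$, such that each $\sigma\in\Sigma$ splits weight at most $1$. Keep only the sets $N$ with $w_N>0$.

Let $t>0$ be small. For each $N$ and $v\in N$ take an independent bit $z_{v,N}$, equal to $1$ with probability $(tw_N)^{1/|N|}$. Let $x_v=(z_{v,N})_{N\ni v}$. Fix $a\in\Gamma\setminus\{0\}$ and put
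$$f=\sum_N\Big(\prod_{v\in N}z_{v,N}\Big)a.$$
The terms whose index $N$ is not split by $\sigma$ lie in $F(\sigma)$. Hence $d(f,F(\sigma))\le t$.

For $S\subseteq N$, let $x^{N,S}$ be the point whose nonzero bits are exactly the $z_{v,N}$ with $v\in S$. The sum $\sum_{S\subseteq N}(-1)^{|S|}g(x^{N,S})$ vanishes for $g\in F(\mathcal M(\Sigma))$, and equals $\pm a$ for $f$. So for each $N$, every such $g$ differs from $f$ at some point $x^{N,S(N)}$.

As $t\to0$, we have $\mu(x^{N,S})=(1+o(1))(tw_N)^{|S|/|N|}$. If some $S(N)\ne N$, the mass of that point divided by $t$ tends to infinity. Otherwise the points are distinct and have total mass $(1+o(1))\,t\,\mathrm{cov}(\Sigma)$. Letting $t\to0$ proves the bound. ■

### 6.6 Proofs of Theorem 4 (testability) and Theorem 5 (robust Hammersley-Clifford)

**Proof of Theorem 4.** For $1\Rightarrow2$, draw $\sigma,x,y$ and accept if $\partial_\sigma^yf(x)=0$. Soundness follows from (1) and Theorem 2. Item 2 implies item 3, and it implies item 4 by repetition.

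For the converses we turn query points $x^1,\dots,x^Q$ into a statement. Each face $S$ partitions $[Q]$ according to the values $x^i_S$. For each partition arising in this way, take as a member the set of variables that are nonconstant on some block. The resulting statement is valid and has length at most $q=Q^Q$. If it does not split $N$, then for some face $S$ the value $x_S$ determines $x_N$ on the query points. Every function of $x_N$ then agrees on those points with a member of $F(\mathcal M)$.

$3\Rightarrow1$. Let $N$ be a minimal non-face and $f_N=(\prod_{v\in N}x_v)a$, where $a\neq0$. By taking alternating sums, each $g\in F(\mathcal M)$ differs from $f_N$ somewhere in every subcube with directions $N$. So $d(f_N,F(\mathcal M))\ge2^{-|N|}$. The test can reject $f_N$ only if its statement splits $N$, which therefore has probability at least $c2^{-|N|}$. By item 1 of Theorem 1, $|N|\le q$. We have obtained a $(q,c2^{-q})$-cover.

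$4\Rightarrow1$. Take $s>8|V|\ln|\Gamma|$ and a minimal non-face $N$. At most $|\Gamma|^{|N|s^{|N|-1}}$ functions on $[s]^N$ are sums of functions that each omit a variable. By Hoeffding's inequality, a uniformly random function is within distance $1/4$ of a given one with probability at most $\exp(-s^{|N|}/8)$. So some function $f_N$ of $x_N$ is at distance at least $1/4$ from all of them. Fixing the other variables shows that $d(f_N,F(\mathcal M))\ge1/4$.

Run the algorithm on a uniformly random $g\in F(\mathcal M)$, and let $\sigma$ be the statement of its queries. Fix the coins, and fix a transcript whose statement does not split $N$. On its queries $f_N$ agrees with a member of $F(\mathcal M)$. By translation invariance, this transcript is equally likely under the inputs $g$ and $g+f_N$. Hence
$$\tfrac13\ge\Pr(g+f_N\text{ is accepted})\ge\tfrac23-\Pr(\sigma\text{ splits }N).$$
The law of $\sigma$ does not depend on $N$, so $\sigma$ is a $(q,1/3)$-cover. ■

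**Proof of Theorem 5.** The equivalence $1\Leftrightarrow2$ is Theorem 3, and $1\Rightarrow4$ follows from Theorem 4.

$1\Leftrightarrow3$. This is the usual relation between protocols and fractional covers [Karchmer et al. '95]. Given a cover, the players draw $\lceil\mathrm{cov}(\mathcal G)\rceil$ separations, compare their sides, and reject if one of them splits $\{u,v\}$. Conversely, for fixed coins, the pairs rejected by a protocol of cost $c$ form at most $2^c$ rectangles. Each rectangle is a separation. Choosing one at random gives $\mathrm{cov}(\mathcal G)\le2^{c+1}$.

$4\Rightarrow1$. Run the $Q$-query algorithm on a uniformly random sum of clique potentials. For a non-edge $\{u,v\}$, the function $(x_ux_v)a$ is at distance at least $1/4$ from all such sums. By the transcript argument above, with probability at least $1/3$ it agrees on the queries with none of them.

Call $(x_w^1,\dots,x_w^Q)\in\{0,1\}^Q$ the *type* of the vertex $w$. Choose a type uniformly at random. Let $A$ be the set of vertices of that type, and let $B$ be the set of vertices outside $A$ with no neighbour in $A$. Then $(A,B)$ is a separation.

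If $u\in A$ and $v\notin B$, then on the queries $x_ux_v$ agrees either with $x_v$ or with $x_{u'}x_v$ for a neighbour $u'$ of $v$. So on the event above, $u\in A$ implies $v\in B$. The non-edge is therefore split with probability at least $2^{-Q}/3$, and $\mathrm{cov}(\mathcal G)\le3\cdot2^Q$. ■
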